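# Multiple testing via optimal transport for imaging data with symmetric nulls

Claude

*Autonomous unpublished manuscript*

## Abstract

False discoveries in an image are often estimated from a reflected or permuted copy of the data. This paper determines how much spatial information such a symmetry can justify when errors are counted voxel by voxel. The null observations are assumed to be jointly invariant under a finite group, and the image to be $m$-dependent for a given $m$. The null distribution, the alternatives and the shape of the signal are otherwise unrestricted.

For an image with independent blocks of side at most $m$, the smallest false discovery rate (FDR) at which $r$ discoveries can reliably be made is the value of an optimal transport problem, up to errors that vanish as $r/m^d\to\infty$. The dual problem yields a procedure, $\mathrm{FDR}_T$, that controls the FDR in finite samples. When $m\to\infty$ and $m^d\log n=o(n)$, one version of it attains the transport bound simultaneously for a class of fields that includes piecewise moving averages and hidden Ising fields in the plus or minus phase.

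For sparse one-sided clusters in independent noise, with small boundaries and diameter within the dependence range, the critical FDR level is the reciprocal of the largest likelihood ratio. If only the null marginals are assumed, and the alternative is absolutely continuous with respect to the null, no valid procedure finds a fixed fraction of such a signal with limiting probability above its nominal level.

*Key words:* false discovery rate, imaging data, lack of identification, mirror statistic, optimal transport, sign flipping.

## 1. Introduction

An imaging study tests one hypothesis at each of many grid points. The signal tends to occupy a few connected regions, so neighboring observations should help to find it. The noise is also spatially correlated, and its distribution is rarely known. Practitioners therefore often rely on a symmetry of the noise, such as invariance under sign changes or relabeling of subjects [Nichols and Holmes (2002)].

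Zhang, Fan and Yu (2011) combined neighborhoods with symmetry. Their $\mathrm{FDR}_L$ procedure replaces each $p$-value by a local median, and their Method I estimates the lower tail of the null medians by the observed upper tail. Their motivation was the *lack of identification phenomenon* (LIP), studied as criticality by Chi (2007). Below a level $\alpha_\infty$, the procedures of Benjamini and Hochberg (1995) and Storey, Taylor and Siegmund (2004) find a vanishing fraction of the signal.

They showed that $\mathrm{FDR}_L$ can lower $\alpha_\infty$ considerably, provided that almost no null site has a signal neighbor. That proviso concerns the very set being estimated. It leaves open how much of the gain follows from symmetry, and whether another use of the neighbors could gain more.

Later work does not settle these questions.

- Reflection estimates give exact FDR control when the null signs can be flipped separately [Barber and Candès (2015), Arias-Castro and Chen (2017)]. Zhang (2026) studies such thresholds under dependence.
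- Permutation methods estimate or bound the false discovery proportion of given statistics [Tusher, Tibshirani and Chu (2001), Hemerik, Solari and Goeman (2019)].
- Spatial procedures have been developed under hidden Markov or smoothness assumptions [Sun and Cai (2009), Shu, Nan and Koeppe (2015), Cai, Sun and Xia (2022)]. Zhao and Sun (2023) obtain finite-sample control for arbitrary signal patterns, using exchangeable null observations.
- Closest to the present work, Xiang et al. (2026) find the sharp bound on the local FDR of a single statistic with an unknown symmetric null.

To our knowledge, the optimum over all procedures for a dependent image has not been determined. We obtain it in three steps, for $m$-dependent images with jointly invariant nulls.

- **Finite samples.** We characterize all conservative blockwise estimates of the number of false discoveries and turn them into a valid procedure (Theorem 4.1). For every law with independent blocks of side at most $m$, such a procedure is nearly optimal among all valid procedures once the number of discoveries is large compared with $m^d$ (Theorem 4.2).
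- **Adaptation.** A single procedure, which does not know the law of the image, attains the optimum for all piecewise stationary fields satisfying a weak dependence condition, when $m$ grows at a suitable rate (Theorem 4.3).
- **The LIP.** In a model of sparse one-sided clusters with independent noise, we find the critical level explicitly. On a range of levels above it, the best sensitivity is that of a Benjamini–Hochberg analysis confined to the true signal region (Theorem 4.4). This gain disappears if joint symmetry is replaced by knowledge of the null marginals (Theorem 4.5).

Section 2 sets up the problem and defines the transport bound. Section 3 describes the procedure, Section 4 states its properties, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Symmetric nulls and the lack of identification phenomenon

### 2.1. The testing problem

Let $\mathcal V=\{1,\dots,N\}^d$ and $n=N^d$. At each site we observe $Y_v$ in a Polish space $\mathcal X$. A finite group $G$, with identity $e$ and $|G|\ge2$, acts on $\mathcal X$ by Borel maps. Examples are the reflection $p\mapsto1-p$ of Method I, sign changes of several subjects' measurements, and permutations of subjects.

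A *model* is a set $\mathcal V_0\subset\mathcal V$ of true nulls together with a law for $Y$. For an integer $m\ge1$, it belongs to $\mathcal S_m$ if:

- **S1.** $(gY_v)_{v\in\mathcal V_0}$ has the same law as $(Y_v)_{v\in\mathcal V_0}$ for every $g\in G$.
- **S2.** $Y_A$ and $Y_{A'}$ are independent whenever $A$ and $A'$ are at sup-norm distance greater than $m$.

In S1 the same $g$ acts at all null sites. For instance, $Y=\mu+\varepsilon$ with $\mathcal V_0=\{\mu=0\}$ qualifies whenever $\varepsilon$ is $m$-dependent and has the law of $-\varepsilon$.

A procedure, possibly randomized, makes $R$ rejections, of which $V$ are in $\mathcal V_0$ and $S=R-V$ are not. It is *valid at level $\alpha$* on a class if $E\{V/(R\vee1)\}\le\alpha$ for every model in the class.

The *$\ell$-blocks* are the nonempty intersections of $\mathcal V$ with the cubes $\ell z+\{1,\dots,\ell\}^d$, $z\in\mathbb Z^d$. Write $b=\ell^d$, and call a block *full* if it has $b$ sites.

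### 2.2. A transport measure of identification

Many null sets may be compatible with one law of the data. To describe them, take a block $B$ and a tuple $\mathbf x=(x^g)_{g\in G}$ of patterns in $\mathcal X^B$. Its *agreement set* is
$$
Z(\mathbf x)=\{v\in B: x^g_v=gx^e_v\text{ for all }g\in G\}.
$$
If $\Gamma$ is uniform on $G$, the pattern $x^\Gamma$ satisfies S1 with null set $Z(\mathbf x)$.

A *coupling* of a law $P$ on $\mathcal X^B$ is a law $\lambda$ for $\mathbf x$ such that $x^\Gamma\sim P$ when $\Gamma$ is independent of $\mathbf x$. It gives posterior null probabilities
$$
\kappa_v(x)=\Pr\{v\in Z(\mathbf x)\mid x^\Gamma=x\}.
$$
A *rule* is a measurable map $\delta:\mathcal X^B\to[0,1]^B$ of rejection probabilities.

Now take finitely many block laws $P_i$ with weights $a_i\ge0$. For rules $\delta=(\delta_i)$ and couplings $\lambda=(\lambda_i)$, put
$$
\mathsf R(\delta)=\sum_i a_i\int\sum_v\delta_{i,v}\,dP_i,\qquad
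\mathsf V(\delta,\lambda)=\sum_i a_i\int\sum_v\delta_{i,v}\kappa_{i,v}\,dP_i .
$$

**Definition 1.** For $0<r\le\mathsf R(1)$, the *transport level* of the weighted family is
$$
\alpha(r)=\frac1r\,\sup_\lambda\ \min_{\delta:\,\mathsf R(\delta)=r}\mathsf V(\delta,\lambda).\tag{2.1}
$$

This is the error rate of the Bayes rule under the least favorable explanation of the data. Rejecting the smallest values of $\kappa$ first shows that
$$
\min_{\mathsf R(\delta)=r}\mathsf V(\delta,\lambda)
=\max_{0\le t\le1}\Big\{tr-\sum_i a_i\int\sum_v(t-\kappa_{i,v})_+\,dP_i\Big\},\tag{2.2}
$$
and that $\alpha(r)$ is nondecreasing.

Two cases with $G=\{\pm1\}$ are familiar. For one site with density $f$, the largest $\kappa(y)$ is $\{f(y)\wedge f(-y)\}/f(y)$, as in Xiang et al. (2026). For one block law and $r=\mathsf R(1)$, $1-\alpha(r)$ is the $\bar d$-distance of Ornstein (1973) between the law and its reflection.

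Transport duality is an established tool for other partially identified problems [Galichon and Henry (2011), Ji, Lei and Spector (2023)].

## 3. Proposed $\mathrm{FDR}_T$ procedure

### 3.1. Mirrors

**Definition 2.** A bounded measurable $h:\mathcal X^B\to[0,\infty)$ is a *mirror* for $\delta$ if, for every tuple $\mathbf x$,
$$
\sum_{g\in G}\ \sum_{v\in Z(\mathbf x)}\delta_v(x^g)\le\sum_{g\in G}h(x^g).\tag{3.1}
$$

Lemma 1 in Appendix A shows that (3.1) holds exactly when $h(Y_B)$ is a conservative estimate, in expectation, of the false rejections in $B$ under every law satisfying S1.

The upper-tail count of Method I is not a mirror for the median rule. If one null site lies among $p$-values that are all near zero, it is rejected whether or not its own value is reflected, and no median falls in the upper tail.

Fix increasing finite partitions $\Pi_1,\Pi_2,\dots$ of $\mathcal X$ that generate its Borel sets and whose cells are permuted by $G$. They are obtained by refining any generating sequence by its $G$-translates. A function has *resolution $k$* if it depends on each coordinate only through its $\Pi_k$-cell.

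### 3.2. An explicit mirror for a quantile filter

Choose $\varphi:\mathcal X\to[0,1]$, $\sigma\in G$ and $c\in(0,1)$. On a full block put
$$
K(x)=\sum_v\varphi(x_v),\qquad K^\sigma(x)=\sum_v\varphi(\sigma^{-1}x_v),
$$
and define
$$
\delta_v(x)=\varphi(x_v)\,\mathrm I\{K(x)>cb\},\qquad
h(x)=cb\,\mathrm I\{K(x)>cb\}+\{K^\sigma(x)-cb\}_+ .\tag{3.2}
$$
For $p$-values and $\varphi=\mathrm I_{[0,t]}$, this rule screens blocks by a local quantile and rejects the $p$-values at most $t$ in the retained blocks. Here $K^\sigma$ counts the $p$-values at least $1-t$.

For $v\in Z(\mathbf x)$ we have $x^g_v=\sigma^{-1}x^{\sigma g}_v$. Hence
$$
\sum_{v\in Z(\mathbf x)}\delta_v(x^g)\le cb\,\mathrm I\{K(x^g)>cb\}+\{K^\sigma(x^{\sigma g})-cb\}_+ .
$$
Summing over $g$ gives (3.1). Also $0\le h\le b$.

### 3.3. Significance rule

Fix $0<\gamma<\alpha<1$.

**Step 1.** Before seeing the data, choose a finite or countable *catalogue*. Each entry consists of a side $\ell$, a rule $\delta_B$ with a mirror $h_B$ for each $\ell$-block, a number $\eta\in(0,1]$ and a weight $w>0$. The weights sum to at most one.

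**Step 2.** Draw independent uniform variables $U_v$. An entry proposes to reject $v\in B$ if $U_v<\delta_{B,v}(Y_B)$.

**Step 3.** For each entry, let $M=\max\{1,\max_B\sup h_B/\ell^d\}$ and compute
$$
\widehat V=(1+\eta)\sum_Bh_B(Y_B)+\frac{5M(m+2\ell)^d}{\eta}\log\frac1{\gamma w}.\tag{3.3}
$$

**Step 4.** Call an entry *feasible* if its number $R$ of proposed rejections satisfies $\widehat V\le(\alpha-\gamma)R$. Use the first feasible entry with the largest $R$. If there is none, reject nothing.

The *universal* version takes $\gamma=\alpha/n$, for $n\ge2$, and the following two lists. In both, $\eta$ is rational, the enumeration does not depend on $n$, and blocks that are not full receive $\delta=h=0$.

1. Choose $\ell$ and $J$, and divide $(0,1]^d$ into $J^d$ equal cubes. Assign to each cube a rational-valued rule and mirror of finite resolution. A block uses the pair of the cube containing its lowest corner divided by $N$. The $j$th such entry has weight $2^{-j-1}$.
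2. Enumerate the choices of $(\varphi,\sigma,c,\eta)$ in (3.2), with $c$ rational and $\varphi$ rational-valued of finite resolution. The $j$th choice, used with side $\ell$, has weight $2^{-j-2}\ell^{-2}$.

## 4. Properties of the $\mathrm{FDR}_T$ procedure

### 4.1. Finite-sample behavior

**Theorem 4.1.** For every catalogue and every model in $\mathcal S_m$, the $\mathrm{FDR}_T$ procedure satisfies
$$
\Pr\{V>(\alpha-\gamma)R\}\le\gamma .
$$
In particular, it is valid at level $\alpha$ on $\mathcal S_m$.

The next theorem shows that essentially nothing is lost by restricting attention to mirrors. It requires no stationarity, and the competing procedure may be designed for the law $P$.

**Theorem 4.2.** Let $\ell\le m$, and let $P$ be any law of $Y$ under which the $\ell$-blocks are independent. For $0<r\le n$, let $\alpha_P(r)$ be the transport level of its block laws, each with weight one.

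I. Every procedure valid at level $\alpha$ on $\mathcal S_m$ satisfies
$$
\alpha_P(r)\,P(R\ge r)\le\alpha+(\ell^d/r)^{1/2}.
$$

II. Let $0<\epsilon<1$, $\alpha\ge\alpha_P(r)+\epsilon$ and $r\ge C_d|G|m^d/\epsilon^3$, where $C_d$ depends only on $d$. Then $\mathrm{FDR}_T$, with $\gamma=\epsilon/8$ and a one-entry catalogue chosen using $P$, satisfies
$$
P\{R\ge(1-\epsilon)r\}\ge1-\epsilon .
$$

### 4.2. Adaptation to an unknown field

Suppose that the rescaled grid is divided into finitely many regions $D_i$, and that in $D_i$ the image resembles a stationary field with law $P_i$. Condition A in Appendix B makes this precise and requires large blocks to be nearly independent. It is verified there for two families:

- Fields that, in each region, are a fixed finite-range function of i.i.d. variables. These include piecewise constant signals in moving-average noise.
- Conditionally independent observations of the plus or minus phase of a ferromagnetic Ising model, at any temperature.

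Let $\alpha^{(\ell)}(s)$ be the transport level of the marginals of the $P_i$ on $\{1,\dots,\ell\}^d$, with weights $\operatorname{vol}(D_i)/\ell^d$. For $0<s\le1$, define
$$
\alpha_*(s)=\inf_\ell\alpha^{(\ell)}(s),\qquad \alpha^G_\infty=\inf_{0<s\le1}\alpha_*(s).
$$

**Theorem 4.3.** Assume Condition A, and let $m\to\infty$ with $m^d\log n=o(n)$. Fix $s\in(0,1]$.

I. If $\alpha>\alpha_*(s)$, the universal $\mathrm{FDR}_T$ procedure makes $R\ge sn-o_P(n)$ rejections.

II. Every sequence of procedures valid at level $\alpha$ on $\mathcal S_m$ satisfies
$$
\alpha_*(s)\,\limsup_{n\to\infty}\Pr(R\ge sn)\le\alpha .
$$

Thus $\alpha_\infty^G$ is the critical level of the testing problem itself. Above it, one procedure rejects a positive fraction of the sites with probability tending to one. Below it, no valid procedure does.

### 4.3. Lack of identification for sparse clusters

Call the $m$-blocks *tiles*, and consider the following model.

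- **B1.** Each tile $T$ contains a nonrandom set $C_T$. Tiles are active independently with probability $\pi_n\to0$. The signal set $\mathcal V_1$ is the union of the $C_T$ over active tiles, and $n_1=|\mathcal V_1|$. Given $\mathcal V_1$, the $Y_v$ are independent, with density $f_1$ on $\mathcal V_1$ and $f_0$ elsewhere. The densities do not depend on $n$. The dominating measure and $f_0$ are $G$-invariant.
- **B2.** We have $0<\int f_0\wedge f_1<1$, and $\mathcal E=\{f_1>f_0\}$ is disjoint from $\sigma\mathcal E$ for some $\sigma\in G$.
- **B3.** We have $En_1/(m^d\log n)\to\infty$. There are sides $\ell\le m$ with $\ell^d/\log n\to\infty$ for which the following holds. The $\ell$-blocks that meet $\mathcal V_1$, other than full blocks contained in it, have expected total size $o(En_1)$.

Condition B2 says that the alternative is one-sided, and it holds for a Gaussian shift. Condition B3 allows very sparse signals. For $d\ge2$, one may take $m=\ell=\lceil\log n\rceil$, $C_T=T$ and $\pi_n=n^{-0.9}$.

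Let $F_j$ be the law with density $f_j$, and put
$$
L=\operatorname{ess\,sup}f_1/f_0\in(1,\infty],\qquad \bar\alpha=F_0(\mathcal E)/F_1(\mathcal E).
$$
Consider the Neyman–Pearson tests of $F_0$ against $F_1$. As their power grows from $0$ to $F_1(\mathcal E)$, the ratio of size to power moves continuously from $1/L$ to $\bar\alpha$. It is strictly increasing once it exceeds $1/L$. For $1/L<\alpha<\bar\alpha$, let $\beta(\alpha)$ be the power at which the ratio equals $\alpha$. This is the limiting sensitivity of the Benjamini–Hochberg procedure applied to likelihood-ratio $p$-values on $\mathcal V_1$ alone.

Let $\mathcal U_m$ be the class of models satisfying S2 in which every null $Y_v$ has law $F_0$.

**Theorem 4.4.** Assume B1–B3. Call a sequence of procedures a *competitor* if it is valid at level $\alpha$ on $\mathcal S_m\cap\mathcal U_m$.

I. If $\alpha<1/L$, every competitor has $\Pr(R>0)\le\alpha L$ for all large $n$. If $\alpha>1/L$, the universal $\mathrm{FDR}_T$ procedure has $\Pr(S\ge sn_1)\to1$ for some $s>0$.

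II. If $1/L<\alpha<\bar\alpha$, the universal $\mathrm{FDR}_T$ procedure has $S/n_1\to\beta(\alpha)$ in probability. For every $\epsilon>0$, every competitor has
$$
\limsup_{n\to\infty}\Pr[R\ge\{\beta(\alpha)+\epsilon\}n_1]<1 .
$$

A competitor may know $f_0$, $f_1$, $\pi_n$ and the sets $C_T$, whereas $\mathrm{FDR}_T$ uses none of them. Symmetry therefore removes the entire cost of locating the clusters. It cannot certify an individual site beyond the evidence in that site's own likelihood ratio.

**Theorem 4.5.** Assume B1, $En_1/m^d\to\infty$ and $F_1\ll F_0$. For every $\epsilon>0$, every sequence of procedures valid at level $\alpha$ on $\mathcal U_m$ satisfies
$$
\limsup_{n\to\infty}\Pr(R\ge\epsilon n_1)\le\alpha .
$$

This bound is attained by ignoring the data and rejecting everything with probability $\alpha$. Exact marginal $p$-values and weak dependence are thus not enough to exploit these clusters.

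### 4.4. An illustrative example

In the exponential example of Zhang, Fan and Yu (2011, Section 4.3) with shift $\log8$, signal $p$-values are uniform on $[0,1/8]$ and occupy 16% of the image. They report critical levels $0.4130$ for the conventional procedure and $0.0103$ for $\mathrm{FDR}_L$. Take $d=2$ and $\sigma p=1-p$, and let $m\to\infty$ with $m^2\log n=o(n)$.

First let the signal consist of fixed rectangles in the rescaled grid. Inside them, the single-site rule $\mathrm I(p\le1/8)$ has the mirror $\mathrm I(p\ge7/8)$, whose mean is zero. Hence $\alpha_\infty^G=0$, and $\mathrm{FDR}_T$ has no LIP.

Next let each tile be entirely signal with probability $0.16$, independently. Construct a coupling as follows.

- With probability $0.68$, draw $x^e$ as a null tile and put $x^\sigma=1-x^e$.
- Otherwise draw $x^e$ as a signal tile. Independently at each site, put $x_v^\sigma=1-x_v^e$ with probability $1/8$, and otherwise draw $x^\sigma_v$ uniformly from $[0,7/8]$. Then $x^\sigma$ is distributed as a null tile.

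Given the observed pattern and its type, a site lies in $Z$ with probability $1/8$ for a signal tile and at least $0.68/0.84$ for a null tile. So $\kappa\ge1/8$ and $\alpha_P(r)\ge1/8$ for all $r$.

The limiting $\mathrm{FDR}_L$ estimate is unchanged, because the tiles are large. At nominal level $0.02$, $\mathrm{FDR}_L$ therefore rejects a positive fraction of the sites. By Theorem 4.2, its worst-case voxelwise FDR on $\mathcal S_m$ is at least $1/8-o(1)$. The responsible models violate the small-boundary assumption of Zhang, Fan and Yu, but a mixture of them produces exactly the same data.

Finally, for sparse $N(2,1)$ clusters in $N(0,1)$ noise under B1–B3, we have $\bar\alpha\approx0.19$ and $\beta(0.05)\approx0.52$.

## 5. Discussion

The transport level describes what joint symmetry and a bound on the dependence range can establish about individual voxels. The size of the clusters relative to that range matters, as Section 4.4 shows.

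The results have several limits.

- The bound $m$ must be supplied.
- The penalty in (3.3) is conservative, and Theorem 4.3 gives no rate.
- The universal catalogue is infinite. Any finite part of it, such as a grid of rules (3.2), remains valid, but its numerical performance has not been studied.
- Optimality refers to discoveries made with high probability. Expected power can sometimes be raised by randomizing between FDR levels [Nie and Wu (2023)].
- The closed form in Theorem 4.4 uses independent noise. Explicit transport levels for correlated Gaussian noise remain to be found.

## Appendix A: Proofs of Theorems 4.1 and 4.2

**Lemma 1.** A bounded measurable $h\ge0$ is a mirror for $\delta$ if and only if
$$
E\sum_{v\in A}\delta_v(X)\le Eh(X)
$$
for every $A\subset B$ and every random $X\in\mathcal X^B$ such that $X_A$ has a $G$-invariant law.

*Proof.* Suppose (3.1) holds. Draw $W$ with the law of $X_A$. For each $g$, draw $x^g$ from the law of $X$ given $X_A=gW$. By invariance each $x^g$ has the law of $X$, and $A\subset Z(\mathbf x)$ almost surely. Take expectations in (3.1).

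Conversely, apply the inequality to $X=x^\Gamma$ and $A=Z(\mathbf x)$ for a fixed tuple. ∎

### A.1. Proof of Theorem 4.1

Fix an entry. Let $V_B$ be its number of false rejections in $B$, write $H_B=h_B(Y_B)$, and put $\xi_B=V_B-(1+\eta)H_B$. Lemma 1 gives $EV_B\le EH_B$. Since $0\le V_B\le b$ and $0\le H_B\le Mb$,
$$
E\xi_B\le-\eta EH_B,\qquad E\xi_B^2\le EV_B^2+4EH_B^2\le5Mb\,EH_B .
$$
Let $u=\eta/(5Mb)$. Then $u\xi_B\le1$, and the bound $e^x\le1+x+x^2$ for $x\le1$ gives $Ee^{u\xi_B}\le1$.

We now use the coloring argument of Janson (2004). Color the blocks by their indices modulo $\lceil m/\ell\rceil+1$ in each coordinate. This uses $\chi\le(m+2\ell)^d/b$ colors. By S2, the $\xi_B$ of one color are independent. Hölder's inequality gives
$$
E\exp\Big\{(u/\chi)\sum_B\xi_B\Big\}\le1 .
$$
By Markov's inequality and (3.3), $\Pr(\sum_BV_B>\widehat V)\le\gamma w$.

Sum over the catalogue. With probability at least $1-\gamma$, the selected entry has $V\le\widehat V\le(\alpha-\gamma)R$, or nothing is rejected. The FDR is at most $(\alpha-\gamma)+\gamma$. ∎

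### A.2. Duality and a lower bound

For a weighted family as in Definition 1, write $\mathsf H(h)=\sum_ia_i\int h_i\,dP_i$.

**Lemma 2.** The number $r\alpha(r)$ is the infimum of $\mathsf H(h)$ over rules $\delta_i$ and mirrors $h_i$ of finite resolution with $\mathsf R(\delta)=r$.

*Proof.* Call the infimum $H_*$. By the definition of $\kappa$,
$$
\mathsf V(\delta,\lambda)=\sum_ia_i\int\frac1{|G|}\sum_g\sum_{v\in Z(\mathbf x)}\delta_{i,v}(x^g)\,d\lambda_i(\mathbf x).\tag{A.1}
$$
So (3.1) gives $\mathsf V(\delta,\lambda)\le\mathsf H(h)$, and $r\alpha(r)\le H_*$.

For the reverse inequality, let $Z_k(\mathbf x)$ be the set of sites at which $x_v^g$ and $gx_v^e$ lie in the same $\Pi_k$-cell for all $g$. It depends only on the cells of the coordinates, and $Z_k\downarrow Z$. Define $\mathsf V_k$ by using $Z_k$ in (A.1).

Fix $\delta$ of resolution $k$. Maximizing $\mathsf V_k(\delta,\lambda)$ over couplings of the cell distributions is a feasible, bounded, finite linear program. Its dual minimizes $\mathsf H(h)$ subject to (3.1) with $Z_k$ in place of $Z$. Constant tuples force $h\ge0$, so every dual feasible $h$ is a mirror. The maximum is therefore at least $H_*$ whenever $\mathsf R(\delta)=r$.

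By the finite-dimensional minimax theorem, there is one $\lambda^k$ such that
$$
\mathsf V_k(\delta,\lambda^k)\ge H_*\quad\text{for all }\delta\text{ of resolution }k\text{ with }\mathsf R(\delta)=r.\tag{A.2}
$$
Lift $\lambda_i^k$ to a coupling of $P_i$ by drawing each $x^g$ from $P_i$ conditioned on its cells.

Each marginal of $\lambda_i^k$ is at most $|G|P_i$. Hence a subsequence converges weakly, for all $i$, to couplings $\lambda_i$. The same domination gives convergence on measurable rectangles, since the indicator of each side can be approximated in $L^1(P_i)$ by a continuous function with values in $[0,1]$.

Let $\delta$ have resolution $j_0$ and $\mathsf R(\delta)=r$. For $k\ge j\ge j_0$, (A.2) gives
$$
\mathsf V_j(\delta,\lambda^k)\ge\mathsf V_k(\delta,\lambda^k)\ge H_* .
$$
The left side is a finite linear combination of probabilities of rectangles. Let $k\to\infty$ along the subsequence, and then $j\to\infty$. This gives $\mathsf V(\delta,\lambda)\ge H_*$.

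Finally, any rule is the $L^1(P_i)$-limit of its conditional expectations given the cells, and these preserve $\mathsf R$. Since $0\le\kappa\le1$, the inequality extends to all rules with $\mathsf R(\delta)=r$. ∎

**Lemma 3.** Let $\ell\le m$. Suppose that, given a random element $\omega$, the pairs $(X_B,Y_B)$ are independent over the $\ell$-blocks, and $X_B$ has a law $P_B$ not depending on $\omega$. Put $P=\bigotimes_BP_B$ and $D=E\#\{v:X_v\ne Y_v\}$. Then any procedure valid at level $\alpha$ on $\mathcal S_m$, applied to $Y$, satisfies
$$
\alpha_P(r)\Pr(R\ge r)\le\alpha+(b/r)^{1/2}+|G|D/r .
$$

*Proof.* Fix couplings $\lambda_B$. Draw $\omega$, and then do the following independently for each block.

1. Draw $\mathbf x_B\sim\lambda_B$.
2. For each $g$, draw $y_B^g$ from the law of $Y_B$ given $\omega$ and $X_B=x_B^g$.
3. Draw $\Gamma_B$ uniformly from $G$, and set $(X_B,Y_B)=(x_B^{\Gamma_B},y_B^{\Gamma_B})$.

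This reproduces the law of $(\omega,X,Y)$. Declare $\mathcal V_0=\bigcup_BZ(\mathbf y_B)$.

Condition on everything except the $\Gamma_B$. Then $\mathcal V_0$ is fixed, the blocks are independent, and $Y_v=\Gamma_By_v^e$ at null sites. This conditional model belongs to $\mathcal S_m$. Averaging gives $E\{V/(R\vee1)\}\le\alpha$.

Let $\Delta$ count the pairs $(v,g)$ with $x_v^g\ne y_v^g$, so that $E\Delta=|G|D$. At most $\Delta$ sites of $\bigcup_BZ(\mathbf x_B)$ lie outside $\mathcal V_0$. Given $\omega$, $X$, $Y$ and the procedure's randomization, a site $v\in B$ belongs to $Z(\mathbf x_B)$ with probability $\kappa_v=\kappa_v(X_B)$. Therefore
$$
\alpha\ge E\Big[\frac{\mathrm I(R\ge r)}{R\vee1}\sum_{v\text{ rejected}}\kappa_v\Big]-\frac{|G|D}r .\tag{A.3}
$$

Let $t$ attain the maximum in (2.2), and denote that maximum by $r\alpha'$. Put $W=\sum_v(t-\kappa_v)_+$. Then $EW=r(t-\alpha')\le r$. Since $W$ is a sum of independent block terms in $[0,b]$, its variance is at most $br$. On $\{R\ge r\}$,
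$$
\frac1R\sum_{v\text{ rejected}}\kappa_v\ge t-\frac Wr=\alpha'-\frac{W-EW}r .
$$
Substitute this in (A.3), use $E|W-EW|\le(br)^{1/2}$, and take the supremum over the couplings. ∎

### A.3. Proof of Theorem 4.2

Part I is Lemma 3 with $X=Y$.

For part II, Lemma 2 supplies rules and mirrors with $ER=r$ and $EH\le r(\alpha-3\epsilon/4)$, where $H=\sum_Bh_B(Y_B)$ and $R$ is the proposed number of rejections. The left side of (3.1) is at most $|G|b$. We may therefore truncate each $h_B$ at $|G|b$, so that $M\le|G|$. Take $w=1$ and $\eta=\epsilon/8$.

Independence of the blocks gives $\operatorname{Var}R\le br$ and $\operatorname{Var}H\le|G|br$. For $C_d$ large, Chebyshev's inequality shows that, with probability at least $1-\epsilon$,
$$
R\ge(1-\epsilon/8)r,\qquad H\le r(\alpha-5\epsilon/8).
$$
The penalty in (3.3) is at most $40|G|(3m)^d\epsilon^{-1}\log(8/\epsilon)$, which is at most $\epsilon r/8$ for $C_d$ large. On the event above,
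$$
\widehat V\le r(\alpha-3\epsilon/8)\le(\alpha-\gamma)R,
$$
so the entry is feasible. ∎

## Appendix B: Proof of Theorem 4.3

Let $D_1,\dots,D_I$ be a partition of $(0,1]^d$ into Jordan measurable sets, and let $P_1,\dots,P_I$ be stationary laws on $\mathcal X^{\mathbb Z^d}$. Let $i(B)$ index the region containing the lowest corner of $B$ divided by $N$.

**Condition A.** For each $\epsilon>0$, each sufficiently large $\ell$, and then each sufficiently large $n$, one can couple $Y$ with a field $X$ and a random element $\omega$ so that:

- **A1.** Given $\omega$, the pairs $(X_B,Y_B)$ are independent over the $\ell$-blocks.
- **A2.** Given $\omega$, the law of $X_B$ is the marginal of $P_{i(B)}$ on $B$.
- **A3.** $E\#\{v:X_v\ne Y_v\}\le\epsilon n$.

*Finite-range fields.* Suppose $Y_v=\psi_i((\zeta_{v+u})_{\|u\|_\infty\le\rho})$ when $v/N\in D_i$, with $\zeta$ i.i.d. Let $\omega$ consist of the $\zeta_u$ within distance $\rho$ of a block not containing $u$. Compute $X_B$ using $\psi_{i(B)}$, after replacing these variables by fresh copies, separately for each $B$. Then A1 and A2 hold. Disagreement is possible only within distance $2\rho$ of a block's complement, or in a block meeting two regions. This gives A3.

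*Hidden Ising fields.* Consider the plus phase of the nearest-neighbor model; the minus phase is analogous. Let $\omega$ be the spins on the inner boundaries of the blocks. The conditional law of a block and its stationary law are both stochastically dominated by the law with plus boundary. Couple each monotonically to that law, and use equal observations where the two spins agree. By the definition of the plus phase, the expected number of disagreements in a full block is $o(\ell^d)$.

**Part I.** Choose $\ell$ with $\alpha^{(\ell)}(s)<\alpha$. Lemma 2 gives rules and mirrors of finite resolution with $\mathsf R=s$ and $\mathsf H<\alpha s$. Rounding rules down and mirrors up preserves (3.1). So, given $\epsilon>0$, we may take them rational and choose a rational $\eta$ with
$$
\mathsf R>s-\epsilon,\qquad(1+\eta)\mathsf H<\alpha\mathsf R .\tag{B.1}
$$

Assign the $i$th pair to those of the $J^d$ cubes that lie inside $D_i$, and the zero pair to the others. For $J$ large, (B.1) still holds when $\operatorname{vol}(D_i)$ is replaced by the total volume of these cubes. This defines one fixed entry of the first list.

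For this entry,
$$
R/n\to\mathsf R,\qquad n^{-1}\sum_Bh_B(Y_B)\to\mathsf H\qquad\text{in probability}.
$$
To see this, apply Condition A with tolerance $\epsilon'$ and a large multiple of $\ell$ as the side. For $X$, the limits follow from stationarity and the law of large numbers for independent blocks. Passing from $X$ to $Y$ changes at most $\epsilon'n$ of the $\ell$-blocks in expectation. Each contributes a bounded amount, and $\epsilon'$ is arbitrary.

The penalty is $O(m^d\log n)=o(n)$. With probability tending to one, the entry is therefore feasible and has $R>(s-\epsilon)n$. The procedure rejects at least as many sites.

**Part II.** Fix $\epsilon>0$ and a side $\ell$ supplied by Condition A. Eventually $\ell\le m$. Let $P$ be the law of $X$.

Choose couplings $\lambda_i$ of the $\ell$-cube marginals. Use $\lambda_{i(B)}$ on each full block and any coupling on the other blocks. There are $\{\operatorname{vol}(D_i)+o(1)\}n/\ell^d$ full blocks with $i(B)=i$, and the other blocks contain $o(n)$ sites. Formula (2.2), followed by a supremum over the $\lambda_i$, gives
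$$
\liminf_n\alpha_P(sn)\ge\alpha^{(\ell)}(s)\ge\alpha_*(s).
$$
Lemma 3 with $r=sn$ now yields
$$
\alpha_*(s)\limsup_n\Pr(R\ge sn)\le\alpha+|G|\epsilon/s .
$$
Let $\epsilon\to0$. ∎

## Appendix C: Proofs of Theorems 4.4 and 4.5

Under either theorem, $\operatorname{Var}n_1\le m^dEn_1$, so $n_1/En_1\to1$ in probability. We first construct a second null set that explains the same data.

**Lemma 4.** Assume B1. Let $w_0,\dots,w_k$ be positive and sum to one, and let $0<q<1$. Suppose that functions $u_j$ satisfy
$$
0\le u_0\le f_1,\qquad 0\le u_j\le f_0\ \ (j\ge1),\qquad \int u_j=q,\qquad \sum_jw_ju_j=qf_0 .
$$
When $\pi_n\le w_0$, the pair $(Y,\mathcal V_1)$ can be generated jointly with a set $\widetilde{\mathcal V}_0$ having the following properties. Here $\mathcal D$ consists of $Y$, the active tiles and a procedure's randomization, and $\kappa_v=\Pr(v\in\widetilde{\mathcal V}_0\mid\mathcal D)$.

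(a) The law of $(\widetilde{\mathcal V}_0,Y)$ is a mixture of models in $\mathcal U_m$. These models also lie in $\mathcal S_m$ if $G$ permutes the weighted functions $(w_j,u_j)$.

(b) On $\mathcal V_1$, $\kappa_v=u_0(Y_v)/f_1(Y_v)$. Elsewhere, $\kappa_v\ge1-\pi_n/w_0$.

(c) The number $\widetilde V$ of rejections in $\widetilde{\mathcal V}_0$ satisfies $E\operatorname{Var}(\widetilde V\mid\mathcal D)\le m^dEn_1/w_0$.

*Proof.* Mark each tile independently with probability $\pi_n/w_0$. In a marked tile, choose a state $j$ with probability $w_j$. Independently, form $N_T\subset C_T$ by retaining each site independently with probability $q$. Call a tile active if it is marked and has state $0$.

Given these choices, draw the $Y_v$ independently. In a marked tile, use density $u_j/q$ on $N_T$ and $(f-u_j)/(1-q)$ on $C_T\setminus N_T$, where $f=f_1$ if $j=0$ and $f=f_0$ otherwise. Use $f_0$ at all other sites. Let $\widetilde{\mathcal V}_0$ be the complement of the union of the sets $C_T\setminus N_T$ over marked tiles.

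Average over the $N_T$ with the marks and states fixed. The observations are then independent, with density $f_1$ on the active clusters and $f_0$ elsewhere. Thus B1 is reproduced.

Instead fix the marks and the $N_T$, and average over the states. Tiles are independent, and every null site has density $f_0$. The joint null density in a marked tile is
$$
\sum_jw_j\prod_{v\in N_T}\frac{u_j(y_v)}q\prod_{v\in T\setminus C_T}f_0(y_v).
$$
It is $G$-invariant under the stated condition. This proves (a).

The first part of (b) is Bayes' formula. Sites of an active tile outside $C_T$ are always null. In an inactive tile, the data are independent of the mark, and the mark has conditional probability at most $\pi_n/w_0$. This proves (b).

Given $\mathcal D$, the tiles contribute independently to $R-\widetilde V$. A tile contributes at most $|C_T|$, and contributes zero if it is unmarked. The expected conditional variance is thus at most $(\pi_n/w_0)\sum_T|C_T|^2$, which gives (c). ∎

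### C.1. Proof of Theorem 4.4

**Discoveries made by $\mathrm{FDR}_T$.** Let $\varphi:\mathcal X\to[0,1]$ vanish outside $\mathcal E$ and satisfy $\int\varphi f_0<\alpha\int\varphi f_1$. We claim that
$$
R\ge n_1\Big\{\int\varphi f_1-o_P(1)\Big\}.\tag{C.1}
$$
By B2 and invariance,
$$
\int\varphi(\sigma^{-1}y)f_1(y)=\int\varphi(y)f_1(\sigma y)\le\int\varphi f_0=\int\varphi(\sigma^{-1}y)f_0(y).
$$
Replace $\varphi$ by a rational-valued function of finite resolution that changes these integrals, and $\int\varphi f_1$, arbitrarily little. We can then choose rational $c$ and $\eta$ such that
$$
\max_{j=0,1}\int\varphi(\sigma^{-1}y)f_j(y)<c,\qquad(1+\eta)c<\alpha\int\varphi f_1 .
$$

Use (3.2) with the side $\ell$ from B3. Since $b/\log n\to\infty$, Hoeffding's inequality and a union bound show that, with probability tending to one:

- every full block disjoint from $\mathcal V_1$ has $K\le cb$ and $K^\sigma\le cb$;
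- every full block contained in $\mathcal V_1$ has $K^\sigma\le cb<K$.

By B3 and $h\le b$, the remaining blocks contribute $o_P(n_1)$. This entry therefore has
$$
\sum_Bh(Y_B)=\{c+o_P(1)\}n_1,\qquad R=\Big\{\int\varphi f_1+o_P(1)\Big\}n_1 .
$$
Its penalty is $O(m^d\log n)=o_P(n_1)$. So it is feasible with probability tending to one, and (C.1) follows.

**A least favorable null set.** Put $u=f_0\wedge f_1$ and $q=\int u$, and choose $w>0$ with $|G|w\le\min(q,1-q)$. In Lemma 4, take one state for each $g\in G$, with weight $w$ and function $u_g(y)=u(g^{-1}y)$. The identity is state $0$. Add a state with weight $1-|G|w$ and function
$$
\frac{qf_0-w\sum_gu_g}{1-|G|w}.
$$
This function is $G$-invariant, lies between $0$ and $f_0$, and has integral $q$. Lemma 4 thus gives a mixture of models in $\mathcal S_m\cap\mathcal U_m$, with
$$
\kappa_v=1\wedge(f_0/f_1)(Y_v)\quad\text{on }\mathcal V_1 .
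$$

**Part I.** If $\alpha<1/L$, then $\kappa_v\ge1/L$ at every site for large $n$. Every competitor therefore satisfies
$$
\alpha\ge E\{\widetilde V/(R\vee1)\}\ge L^{-1}\Pr(R>0).
$$
This last step is the posterior argument for intrinsic FDR bounds in Chi and Tan (2008).

If $\alpha>1/L$, apply (C.1) to $\varphi=\mathrm I(f_0<\alpha f_1)$, which has positive $F_1$-mean. Theorem 4.1, applied conditionally on $\mathcal V_1$, gives $S\ge(1-\alpha)R$ with probability tending to one.

**Part II.** Write $\beta=\beta(\alpha)$. The Neyman–Pearson test with power $\beta$ rejects when $f_0<tf_1$ and accepts when $f_0>tf_1$, for some $t$. We have $t<1$ because $\beta<F_1(\mathcal E)$. We have $t>\alpha$ because $\alpha$ is an average of values of $f_0/f_1$ not exceeding $t$, and $\alpha>1/L$. Hence
$$
\int(tf_1-f_0)_+=(t-\alpha)\beta .
$$
By the law of large numbers,
$$
\sum_{v\in\mathcal V_1}(t-\kappa_v)_+=\{(t-\alpha)\beta+o_P(1)\}n_1 .
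$$

Use $\kappa_v\ge t-(t-\kappa_v)_+$ on $\mathcal V_1$, and Lemma 4(b) elsewhere. For any procedure, with $S$ its number of rejections in $\mathcal V_1$,
$$
E(\widetilde V\mid\mathcal D)-\alpha R\ge(t-\alpha)(R-\beta n_1)+\{1-t-o(1)\}(R-S)-o_P(n_1).\tag{C.2}
$$

On $\{R\ge(\beta+\epsilon)n_1\}$, (C.2) bounds $E(\widetilde V\mid\mathcal D)/R$ below by $\alpha'-o_P(1)$, where
$$
\alpha'=\alpha+(t-\alpha)\epsilon/(\beta+\epsilon).
$$
For a competitor, this event has limiting upper probability at most $\alpha/\alpha'<1$.

For $\mathrm{FDR}_T$, Theorem 4.1 gives $\widetilde V\le\alpha R$ with probability at least $1-\gamma$. By Lemma 4(c), the left side of (C.2) is then at most $o_P(n_1)$. Applying (C.1) to Neyman–Pearson tests with powers increasing to $\beta$ gives $R\ge\beta n_1-o_P(n_1)$. Both coefficients on the right of (C.2) are positive for large $n$. Hence $R-\beta n_1$ and $R-S$ are both $o_P(n_1)$, and $S/n_1\to\beta$. ∎

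### C.2. Proof of Theorem 4.5

Fix $\zeta\in(0,1/2)$. Since $F_1\ll F_0$, there is a finite $A$ such that $u_0=(1-\zeta)(f_1\wedge Af_0)$ has integral $q\in(1-2\zeta,1)$. Choose $0<w_0\le\min(q/A,1-q)$, and put
$$
w_1=1-w_0,\qquad u_1=(qf_0-w_0u_0)/w_1 .
$$
Lemma 4 applies and gives a mixture of models in $\mathcal U_m$. The law of large numbers gives
$$
\sum_{v\in\mathcal V_1}(1-\kappa_v)=\{1-q+o_P(1)\}n_1 .
$$
Consequently, for any procedure,
$$
E(\widetilde V\mid\mathcal D)\ge(1-\pi_n/w_0)R-2\zeta n_1-o_P(n_1).
$$
Validity on $\mathcal U_m$ implies
$$
\alpha\ge(1-2\zeta/\epsilon)\limsup_n\Pr(R\ge\epsilon n_1).
$$
Let $\zeta\to0$. ∎
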